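# Degrees of freedom of quantile partially linear single-index fits with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spline fit of a quantile partially linear single-index model is usually charged one degree of freedom per parameter. We determine how many degrees of freedom the global minimizer of the check loss actually spends when the number $K$ of basis functions diverges and the number $q$ of index covariates may grow with the sample size $n$. The index covariates are Gaussian, and they, the errors and a fixed number of bounded linear covariates are independent. The answer depends on an explicit ratio $\Theta$, which is of order $K^2q/n$ for a fixed nonconstant link and infinite for a flat link. Put $H=\ln\{3+\min(\Theta,K^2)\}$, and suppose first that $K(K+qH)=o(n)$ and that the spline bias is negligible. If $\Theta\to0$, the parameter count is correct. If $\Theta\to\infty$, the degrees of freedom are asymptotic to the root $x\ge K$ of $x-K-K\ln(x/K)=qH$. When $K=o(q)$, the parameter count breaks down exactly at $\Theta=1$. When instead $K=o(q)$ and $n/K\ll qH=O(n)$, the minimized loss follows Shannon's distortion–rate function of the errors, under a moment condition and a slowly growing bound on the fit. We also find growth rates of $K$ and $q$ beyond which the Schwarz criterion prefers a model filled with irrelevant covariates.

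*Keywords:* Check loss, degrees of freedom, model complexity, polynomial splines, rate–distortion theory, Schwarz criterion.

## 1. Introduction

This paper starts from a comparison on the Boston housing data. Zhang, Lian and Yu [26] found that a quantile partially linear single-index model (Q-PLSIM) gave a smaller in-sample check loss than an additive model at four of five quantile levels. They cautioned that the comparison ignores model complexity, and they pointed to the lack of a theory of complexity for semiparametric quantile regression. The underlying question is how much of the loss such a fit removes merely by following the noise.

In the Q-PLSIM the conditional quantile is $g(\mathbf X^\top\gamma)+\mathbf Z^\top\beta$, where $\mathbf X$ has $q$ components and $g$ is fitted with $K$ spline functions. The natural answer is to count parameters, as the information criteria in [26] do. We show when that answer is right and what replaces it when it is wrong. Flat links, for which the index is not identified, are covered together with strong ones.

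Complexity measures for general fitting procedures were developed by Ye [25] and Efron [9]. For convex quantile smoothers, Koenker et al. [18] and Li et al. [19] count the interpolated observations. Gibbs et al. [13] study overfitting in linear quantile regression with many covariates. Tibshirani [22] showed that searching over models costs additional degrees of freedom. The effect of an unidentified direction in fixed dimension was studied by Johansen and Johnstone [15] and Fukumizu [11].

In growing dimension, Radchenko [21] gives error bounds for spline single-index estimators, and Bickel et al. [1] describe the spurious projections of Gaussian data. Montanari and Saeed [20] give conditions for a nonconvex empirical risk to have a simple landscape in high dimension. To our knowledge, the first-order overfitting of a single-index fit has not been determined when both the link space and the dimension grow.

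Under the Gaussian design and the independence assumptions of Section 2, we make four contributions.

- (i) In the range where the check loss is locally quadratic, we find the degrees of freedom, the optimism and the estimation error when a ratio $\Theta$ tends to zero or to infinity (Theorem 1). For a fixed nonconstant link with $K=o(q)$ and $K^2q\gg n$, each index covariate costs $\ln(K^2q/n)$ degrees of freedom.
- (ii) For $K=o(q)$, we locate the breakdown of the parameter count, including its constant (Theorem 2).
- (iii) Beyond the quadratic range, for $K=o(q)$ and mildly bounded fits, we show that the fit is an asymptotically optimal lossy code for the errors (Theorem 3).
- (iv) For polynomial growth within the quadratic range, we give the boundary at which the Schwarz criterion prefers the full model to a correct small one (Theorem 4).

The mechanism is as follows. Turning the index through an angle much larger than $1/K$ gives a rough spline an almost independent chance to match the noise. The true link only confines the index to within about $\sqrt{q/n}$. If the second angle is much larger than the first, the fit can choose among exponentially many nearly independent spline spaces, even though the model is identified.

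Several ideas come from elsewhere. The choice among nearly independent alternatives is that of Derrida's random energy model [7]. The threshold in Theorem 2 parallels the one found by Fyodorov [12] for a random field in a quadratic well. Hosaka et al. [14] predicted by the replica method that a nonmonotone perceptron attains Shannon's limit for binary sources, and Venkataramanan et al. [23] proved a result of this kind for sparse linear regression codes. Our proofs use the Lindeberg method for soft maxima [3, 4] and Frieze's combination of second moments with concentration [10].

Section 2 gives the model and Theorems 1 and 2. Section 3 treats fits beyond the quadratic range, Section 4 variable selection, and Section 5 three examples. All proofs are in the Appendix.

## 2. Quantile partially linear single-index models

### 2.1. Estimation

We observe $n$ independent copies of $(Y,\mathbf X,\mathbf Z)$, where
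$$Y=m(\mathbf X,\mathbf Z)+e,\qquad m(\mathbf X,\mathbf Z)=g(\mathbf X^\top\gamma_0)+\mathbf Z^\top\beta_0,\qquad \Pr(e\le0)=\tau .$$
Here $\tau\in(0,1)$ is fixed, $|\gamma_0|=1$, and $|\cdot|$ is the Euclidean norm.

Let $\mathcal S_K$ be the $K$-dimensional space of splines of fixed order $s\ge3$ with equally spaced knots on $[0,1]$. As in Wang and Yang [24], the index is mapped to $[0,1]$ by a distribution function. We use the standard normal one, $\Phi$, so that under (A1) below the knots sit at quantiles of the index. With $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, the loss is
$$L_n(\gamma,h,\beta)=\sum_{i=1}^n\rho_\tau[Y_i-h\{\Phi(\mathbf X_i^\top\gamma)\}-\mathbf Z_i^\top\beta],\qquad |\gamma|=1,\quad h\in\mathcal S_K. \tag{1}$$
Let $\widehat L_n$ be its infimum. Let $\widehat m$ be the fitted quantile function at any measurable point whose loss is at most $\widehat L_n+1$.

Write $f$ for the density of $e$, and put $\kappa=\tau(1-\tau)/f(0)$ and $\sigma^2=\tau(1-\tau)/f(0)^2$. We measure the degrees of freedom spent by the fit as
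$$\mathrm{df}_n=\frac2\kappa\Big\{\sum_{i=1}^n\rho_\tau(e_i)-\widehat L_n\Big\}.$$
For a correct linear model with $k$ parameters this statistic converges in law to $\chi^2_k$; see [17]. We also consider the optimism
$$\mathrm{Opt}_n=n\,\mathrm E\big[\rho_\tau\{Y-\widehat m(\mathbf X,\mathbf Z)\}-\rho_\tau(e)\mid\text{data}\big]+\sum_{i=1}^n\rho_\tau(e_i)-\widehat L_n ,$$
where the expectation is over a new observation. This is the gap between out-of-sample and in-sample loss, each measured relative to the loss of $m$.

### 2.2. Large-sample properties

Throughout, $K\to\infty$, and $q\ge2$ and $\gamma_0$ may depend on $n$. We use the following assumptions.

(A1) $\mathbf X\sim\mathcal N(0,\mathbf I_q)$. The vector $\mathbf Z\in\mathbb R^p$ is independent of $\mathbf X$, bounded and centred, with nonsingular covariance matrix. Its law and $\beta_0$ are fixed.

(A2) The error is independent of $(\mathbf X,\mathbf Z)$. Its density $f$ is fixed, bounded, and Lipschitz near $0$, with $f(0)>0$.

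(A3) $g=a\,G\circ\Phi$, where $G\in C^1[0,1]$ is fixed and nonconstant and $a=a_n\in[0,1]$.

(A4) $na^2\epsilon_K^2=o(K+q)$, where $\epsilon_K=\inf_{h\in\mathcal S_K}\|G-h\|_\infty$.

Assumption (A3) includes fixed links ($a=1$), weak links ($a\to0$) and flat links ($a=0$). Assumption (A4) makes the spline bias negligible.

Let $N$ be a standard normal variable, and define
$$J=\mathrm E\,g'(N)^2,\qquad \Lambda=\max\Big\{\mathrm E\,(h\circ\Phi)'(N)^2:\ h\in\mathcal S_K,\ \int_0^1h^2=1\Big\}.$$
Thus $\Lambda$ is the largest eigenvalue of a known $K\times K$ matrix, and $\Lambda\asymp K^2$. The two governing quantities are
$$\Theta=\frac{\sigma^2q\Lambda}{nJ}\in(0,\infty],\qquad H=\ln\{3+\min(\Theta,K^2)\}.$$
For large $q$, the factor $\sigma^2q/(nJ)$ is the squared error of the index that fixed-dimensional theory predicts. The factor $1/\Lambda$ is the squared angle over which the roughest spline changes appreciably. Since $\epsilon_K=o(1/K)$, assumption (A4) is automatic when $\Theta$ is bounded away from zero.

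For $k>0$ and $y\ge0$, let $\Psi(k,y)$ be the solution $x\ge k$ of
$$x-k-k\ln(x/k)=y .$$
With $\Psi(0,y)=y$, this function is continuous and homogeneous of degree one, and $k+y\le\Psi(k,y)\le2(k+y)$.

**Theorem 1.** *Suppose that (A1)–(A4) hold and $K(K+qH)=o(n)$. Then $\mathrm{df}_n=O_p(K+qH)$. Moreover, each of*
$$\mathrm{df}_n,\qquad \mathrm{Opt}_n/\kappa,\qquad n\|\widehat m-m\|_2^2/\sigma^2$$
*equals $\{1+o_p(1)\}d_n$, where*

*(i) $d_n=K+q$ if $\Theta\to0$;*

*(ii) $d_n=\Psi(K,qH)$ if $\Theta\to\infty$.*

Here $\|\cdot\|_2$ is the $L^2$ norm under the law of the covariates. Part (i) justifies the parameter count. In part (ii), if $K=o(qH)$, then $d_n\sim qH$. The cost per index covariate is then asymptotic to $\ln(K^2q/n)$ for a fixed link and to $2\ln K$ for a flat link. The squared error grows by the same factor, so the global minimizer does not attain the rate $(K+q)/n$.

The next result identifies where the count stops being correct.

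**Theorem 2.** *Suppose that (A1)–(A3) hold, $K=o(q)$ and $\Theta\to\Theta_0\in(0,\infty)$. If $\Theta_0\le1$, then $\mathrm{df}_n/q\to1$ in probability. If $\Theta_0>1$, there is $c>0$ such that $\mathrm{df}_n\ge(1+c)q$ with probability approaching $1$.*

Consequently, under the conditions of Theorem 1 and with $K=o(q)$, the parameter count is asymptotically equivalent to $\mathrm{df}_n$ if and only if $\limsup\Theta\le1$.

## 3. Fits beyond the quadratic range

When $qH$ exceeds $n/K$, the fit can afford deviations of constant height on whole knot intervals. A quadratic approximation of the check loss is then unavailable, and the whole error law enters. Define the distortion–rate function
$$D(R)=\inf\{\mathrm E\,\rho_\tau(e-V):\ I(e;V)\le R\},$$
where $V$ is any real random variable jointly distributed with $e$, and $I$ is mutual information in nats. This is the smallest average check loss with which the errors can be encoded using $R$ nats per observation [5]. It is convex and nonincreasing, and $D(0)=\mathrm E\rho_\tau(e)$.

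**Theorem 3.** *Suppose that (A1)–(A3) hold, $\mathrm E|e|<\infty$ and $K=o(q)$. Let $R_n=qH/(2n)$ be bounded, with $KR_n\to\infty$. If $\liminf R_n=0$, assume also that $\mathrm E\exp(c|e|)<\infty$ for some $c>0$. Let $\widetilde L_n$ be the minimum of (1) subject to $\|h\|_\infty\le\ln K$ and $|\beta|\le\ln K$. Then*
$$\sum_{i=1}^n\rho_\tau(e_i)-\widetilde L_n=\{1+o_p(1)\}\,n\{D(0)-D(R_n)\}.$$

Thus the index stores $H/2$ nats of noise per covariate, and to first order no code uses that capacity better. Since $\widehat L_n\le\widetilde L_n$, the unrestricted fit lowers the loss at least as much.

## 4. Variable selection

Suppose that only the first $q_0$ components of $\gamma_0$ can be nonzero, with $q_0\ge2$ fixed. Let $\widehat L_n(j)$ be the infimum of (1) when the index uses the first $j$ covariates. The Schwarz criterion of [26], applied to these unpenalized fits, is
$$\mathrm{SIC}(j)=\ln\widehat L_n(j)+\frac{\ln n}{2n}(j+p).$$
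If every covariate cost one degree of freedom, the factor $\ln n$ would always reject the irrelevant ones. By Theorem 1, the cost can itself be of order $\ln n$.

**Theorem 4.** *Suppose that (A1)–(A3) hold, $\mathrm E|e|<\infty$, $a\in\{0,1\}$ is fixed, and $na^2\epsilon_K^2=o(K)$. Let $K\asymp n^{\alpha_1}$ and $q\asymp n^{\alpha_2}$, where $0<\alpha_1<\alpha_2<1-\alpha_1$. Put $\alpha_*=2\alpha_1$ if $a=0$, and $\alpha_*=(2\alpha_1+\alpha_2-1)_+$ if $a=1$. Then*
$$\mathrm{SIC}(q)-\mathrm{SIC}(q_0)=\frac{q\ln n}{2n}\Big\{1-\frac{\alpha_*\kappa}{\mathrm E\rho_\tau(e)}+o_p(1)\Big\}.$$
*Hence the probability of preferring the full model tends to $1$ if $\alpha_*>\mathrm E\rho_\tau(e)/\kappa$, and to $0$ if $\alpha_*<\mathrm E\rho_\tau(e)/\kappa$.*

This does not conflict with the selection consistency theorem of [26], in which $q$ is fixed.

## 5. Illustrations

**Example 1.** Take a fixed link with $G\in C^2[0,1]$, the customary $K\asymp n^{1/5}$, and $q\asymp n^\alpha$. Theorem 1 gives $\mathrm{df}_n\sim q$ for $1/5<\alpha<3/5$, and $\mathrm{df}_n\sim(\alpha-3/5)\,q\ln n$ for $3/5<\alpha<4/5$. Theorem 2 concerns $\alpha=3/5$, and Theorem 3 concerns $4/5<\alpha<1$.

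**Example 2.** For normal errors, $\mathrm E\rho_\tau(e)/\kappa=\phi\{\Phi^{-1}(\tau)\}^2/\{\tau(1-\tau)\}$, where $\phi=\Phi'$. At $\tau=0.1$ or $0.9$ this is about $0.342$. For a flat link with $K\asymp n^{1/5}$ and $q\asymp n^{1/4}$, we have $\alpha_*=0.4$, so the criterion prefers the irrelevant covariates. The same happens for a fixed link with $K\asymp n^{0.45}$ and $q\asymp n^{0.5}$.

**Example 3.** Let $e$ have density $\tau(1-\tau)\exp\{-\rho_\tau(u)\}$. Its rescalings maximize entropy for a given mean check loss, so $D(R)\ge\exp(-R)$. Since $e$ is a difference of independent exponential variables, it is distributed as $V+\exp(-R)e'$ for a copy $e'$ of $e$ and some independent $V$. Hence equality holds. If $(q/n)\ln K$ has a finite positive limit and $K=o(q)$, then $H\sim2\ln K$, and Theorem 3 gives
$$\widetilde L_n/n=K^{-q/n}+o_p(1).$$
The true quantile function has expected loss $1$. So the fit removes a fixed fraction of the loss with only $o(n)$ parameters, for every link strength in (A3).

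These results concern global minimizers under a Gaussian design. They do not say which solution an iterative algorithm reaches. We have not determined the first-order value of $\mathrm{df}_n$ when $\Theta\asymp1$, outside the case $\Theta_0\le1$ of Theorem 2, nor in the window $qH\asymp n/K$.

## Appendix: Technical proofs

Constants $c,C>0$ depend only on $\tau,s,G,\beta_0$ and the laws of $\mathbf Z$ and $e$, unless a subscript says otherwise. Norms $\|\cdot\|_k$ refer to Lebesgue measure on $[0,1]$ or to the law of one observation. We abbreviate "with probability approaching $1$" to w.p.a.1.

We use the following standard spline facts [6]. For $w\in\mathcal S_K$ and $2\le k\le\infty$,
$$\|w\|_k\le CK^{1/2-1/k}\|w\|_2,\qquad \|w'\|_k\le CK\|w\|_k,\qquad \|w''\|_2\le CK^2\|w\|_2. \tag{A.1}$$
These give $\Lambda\le CK^2$, and a central B-spline gives $\Lambda\ge cK^2$. There is $h_0\in\mathcal S_K$ with $\|h_0-aG\|_\infty=a\epsilon_K$ and $\|h_0'\|_\infty\le Ca$.

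We also use a chaining bound, which follows from Bernstein's inequality and [8, Theorem 3.5]. Let functions $F_\theta$ of one observation be indexed by a set of diameter $r$ in a normed space of dimension $k_0$. Suppose that
$$\mathrm E|F_\theta-F_{\tilde\theta}|^k\le k!\,v_1^2v_2^{k-2}\|\theta-\tilde\theta\|^k\qquad(k\ge2).$$
Then for $y\ge k_0$, with probability at least $1-2\exp(-y)$, the centred sums over the sample have oscillation at most
$$Cr\,(v_1\sqrt{ny}+v_2y). \tag{A.2}$$
The Sudakov–Fernique inequality says that, of two centred Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum. For this, Dudley's bound, Gaussian concentration and the Efron–Stein inequality, see [2].

Write $U_\gamma=\Phi(\mathbf X^\top\gamma)$, which is uniform on $[0,1]$. Since $\mathcal S_K$ is invariant under $u\mapsto1-u$, we may restrict to unit vectors with $\gamma^\top\gamma_0\ge0$. Put $h=h_0+w$, $\beta=\beta_0+b$ and $\theta=(\gamma,w,b)$. The fitted function minus $m$ is
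$$\Delta_\theta=w(U_\gamma)+\mathbf Z^\top b+v_\gamma,\qquad v_\gamma=h_0(U_\gamma)-g(\mathbf X^\top\gamma_0).$$
Let $|\theta|=\max(\|w\|_2,|b|,a|\gamma-\gamma_0|)$, and define
$$\ell(e,u)=\rho_\tau(e)-\rho_\tau(e-u),\qquad \ell_n(\Delta)=\sum_i\ell\{e_i,\Delta(\mathbf X_i,\mathbf Z_i)\}.$$
Minimizing (1) means maximizing $\ell_n(\Delta_\theta)$. The function $\ell$ is concave and $1$-Lipschitz in $u$. By (A2), $\bar\ell(u)=\mathrm E\ell(e,u)$ satisfies, for all $u$,
$$|\bar\ell(u)+f(0)u^2/2|\le C|u|^3,\qquad |\bar\ell'(u)|\le C|u|,\qquad \bar\ell(u)\le-c\min(u^2,|u|). \tag{A.3}$$

**Lemma 1.** *For $h\in C^1[0,1]$, Lipschitz $F:\mathbb R\to\mathbb R$ and $k\ge2$,*
$$\|h(U_\gamma)-h(U_{\tilde\gamma})\|_k\le C\sqrt k\,\|h'\|_k|\gamma-\tilde\gamma|, \tag{A.4}$$
$$\|F(\mathbf X^\top\gamma)-F(\mathbf X^\top\tilde\gamma)\|_2^2\le|\gamma-\tilde\gamma|^2\,\mathrm EF'(N)^2, \tag{A.5}$$
$$c|\theta|-a\epsilon_K\le\|\Delta_\theta\|_2\le C|\theta|+a\epsilon_K. \tag{A.6}$$

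*Proof.* Along a unit-speed geodesic $\gamma_z$ on the sphere, $\mathbf X^\top\gamma_z$ and $\mathbf X^\top\dot\gamma_z$ are independent standard normal variables. Differentiating $h(U_{\gamma_z})$ and applying Minkowski's inequality gives (A.4).

Let $c_j$ be the coefficients of $F$ in the orthonormal Hermite basis, and let $\varrho=\gamma^\top\tilde\gamma$. The left side of (A.5) is $2\sum c_j^2(1-\varrho^j)\le2(1-\varrho)\sum jc_j^2$, which is the right side.

For (A.6), note that $\mathbf Z^\top b$ is orthogonal to functions of $\mathbf X$. Now let $c_j$ be the coefficients of $g$, and let $\varrho=\gamma^\top\gamma_0\ge0$. The squared distance from $g(\mathbf X^\top\gamma_0)$ to the functions of $U_\gamma$ is $\sum c_j^2(1-\varrho^{2j})\ge ca^2|\gamma-\gamma_0|^2$. Hence $|b|+a|\gamma-\gamma_0|\le C\|\Delta_\theta\|_2$. The rest follows from the triangle inequality and $\|v_\gamma\|_2\le Ca|\gamma-\gamma_0|+a\epsilon_K$. □

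Until the end of the proof of Theorem 2, assume the conditions of Theorem 1. Rescale $Y$ so that $\sigma=1$, which leaves $\Theta$ and $\mathrm{df}_n$ unchanged. Then $\kappa=f(0)$ and $\kappa^2=\tau(1-\tau)$. Put
$$\nu=K+qH,\qquad t=\sqrt{\nu/n},\qquad \eta=t\sqrt K\to0 .$$
By (A4), $a\epsilon_K=o(t)$. For $M\ge1$, give $T(M)=\{\theta:|\theta|\le Mt\}$ the metric
$$d(\theta,\tilde\theta)=\|w-\tilde w\|_2+|b-\tilde b|+(a+KMt)|\gamma-\tilde\gamma|.$$
By (A.1) and (A.4), on $T(M)$ and for $k\ge2$,
$$\|\Delta_\theta-\Delta_{\tilde\theta}\|_k\le C\sqrt k\,K^{1/2-1/k}d(\theta,\tilde\theta),\qquad \|\Delta_\theta\|_k\le C\sqrt k\,K^{1/2-1/k}Mt. \tag{A.7}$$

In $T(M)$, $\gamma$ ranges over a set of Euclidean radius at most $\min(2,Mt/a)$. For $0<\varepsilon\le1$, a volume bound covers this set by $N_\varepsilon$ balls of $d$-radius $\varepsilon Mt$, where
$$\ln N_\varepsilon\le q\ln\frac C\varepsilon+q\ln\Big\{1+K\min\Big(2,\frac{Mt}a\Big)\Big\}\le\frac{qH}2+\frac q2\ln\frac\nu q+q\ln\frac{CM}\varepsilon. \tag{A.8}$$
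Covering $(w,b)$ as well adds $(K+p)\ln(C/\varepsilon)$ to the logarithm.

Let $\psi_i=\tau-\mathbf 1(e_i<0)$ and $W(\theta)=\kappa^{-1}\sum_i\psi_i\Delta_\theta(\mathbf X_i,\mathbf Z_i)$. This process is centred, with covariance $n\,\mathrm E\Delta_\theta\Delta_{\tilde\theta}$.

**Lemma 2.** *There is $M_0$ such that the fitted point $\hat\theta$ lies in $T(M_0)$ w.p.a.1. For each fixed $M$, uniformly on $T(M)$, we have $W(\theta)=O_p(\nu)$ and*
$$\ell_n(\Delta_\theta)/\kappa=W(\theta)-n\|\Delta_\theta\|_2^2/2+o_p(\nu),\qquad \mathrm E\ell_n(\Delta_\theta)/\kappa=-n\|\Delta_\theta\|_2^2/2+o(\nu).$$

*Proof.* First, $K+q\ln K=o(n/K)$. Indeed, if $\Theta\le\sqrt K$ then $q\le CnK^{-3/2}$, and otherwise $H\ge(\ln K)/2$.

Consider a shell $T(M)\setminus T(M/2)$ with dyadic $M\ge M_0$ and $Mt\le2K$. Put $r=\min(Mt,c_1/\sqrt K)$ and $\lambda=r/(Mt)\le1$. By (A.3), (A.6) and (A.7), for small $c_1$,
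$$\mathrm E\ell_n(\lambda\Delta_\theta)\le-2cnr^2+Cnr^3\sqrt K\le-cnr^2 .$$
By (A.8), the shell can be covered by sets of $d$-diameter $CMt$ whose number has logarithm at most $C\min\{\nu\ln(2M),K+q\ln K\}$.

Apply (A.2) on each set and Bernstein's inequality at one of its points, with $y=c_2nr^2$. The centred part of $\ell_n(\lambda\Delta_\theta)$ is then at most $Cr(\sqrt{ny}+\sqrt Ky)\le cnr^2/2$ if $c_2$ is small. For large $M_0$ and $n$, $y$ exceeds the dimension and twice the logarithm of the number of sets. The shell therefore fails with probability at most $4\exp(-y/2)$. Since $nr^2=\min(M^2\nu,c_1^2n/K)$, and only $O(\ln K)$ shells have $\lambda<1$, these probabilities sum to $o(1)$.

Outside the failure events, concavity gives
$$\ell_n(\Delta_\theta)\le\ell_n(\lambda\Delta_\theta)/\lambda\le-cnrMt/2<-\nu$$
on every shell, if $M_0$ is large. At $|\theta|=K$ this bound is at most $-c'n\sqrt K$ for some $c'>0$, whereas $\ell_n(v_\gamma)\ge-Cn$. Concavity in $(w,b)$ thus extends it to $|\theta|>K$. Finally, $\ell_n(v_{\gamma_0})=o_p(\nu)$ by (A4), which proves the first claim.

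Now fix $M$. The same covering, with $y=C_M\nu$, gives $\sup|W|=O_p(\nu)$. Let $\ell^\circ(e,u)=\ell(e,u)-\{\tau-\mathbf 1(e<0)\}u$. Then
$$|\ell^\circ(e,u)-\ell^\circ(e,\tilde u)|\le|u-\tilde u|\,\mathbf 1(|e|\le|u|+|\tilde u|).$$
The $k$th absolute moment of an increment of $\ell^\circ(e,\Delta_\theta)$ is therefore at most
$$C\|\Delta_\theta-\Delta_{\tilde\theta}\|_{k+1}^k\big(\|\Delta_\theta\|_{k+1}+\|\Delta_{\tilde\theta}\|_{k+1}\big).$$
The same bound holds with $\Delta_{\tilde\theta}$ replaced by $0$. By (A.7), we may take $v_1=C_M\sqrt\eta$ and $v_2=C\sqrt K$ in (A.2) and in Bernstein's inequality. The centred remainder is thus $O_p(\nu\sqrt\eta)$ uniformly. The expectation follows from (A.3) and $n\|\Delta_\theta\|_3^3=O(\nu\eta)$. □

For $T\subset T(M)$ and $\lambda>0$, write
$$S_\lambda(T)=\sup_{\theta\in T}\{W(\theta)-\lambda n\|\Delta_\theta\|_2^2/2\}.$$

**Lemma 3.** *Fix $M$ and $\lambda$, and let $T\subset T(M)$ be nonrandom. Let $W^*$ be a centred Gaussian process whose $L^2$ increments are $O(\sqrt n\,d)$ and whose covariance differs from that of $W$ by $o(\nu)$, uniformly on $T$. Then*
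$$S_\lambda(T)=\mathrm E\sup_{\theta\in T}\{W^*(\theta)-\lambda n\|\Delta_\theta\|_2^2/2\}+o_p(\nu).$$

*Proof.* Consider all pairs with $d(\theta,\tilde\theta)\le\varepsilon Mt$. By (A.2), (A.7), (A.8) and Dudley's bound, the largest changes over these pairs in $W$ (w.p.a.1), in $W^*$ (in expectation) and in $n\|\Delta_\theta\|_2^2$ are at most
$$C_M\,\varepsilon\sqrt{\ln(2/\varepsilon)}\;\nu. \tag{A.9}$$
It therefore suffices to treat finite $T$ with $\ln|T|=O(\nu)$.

Replace $\max_\theta z_\theta$ by $B^{-1}\ln\sum_\theta\exp(Bz_\theta)$, with $B$ fixed. This changes it by $O(\nu/B)$. Both $W$ and $W^*$ are sums of $n$ independent, identically distributed centred vectors. Each summand $\xi$ satisfies
$$\mathrm E|\xi(\theta)|^k\le(C_M\sqrt k\,\eta)^k/K\qquad(k\ge2).$$

Exchange the summands one at a time. Adding $\xi$ changes the soft maximum by $B^{-1}\ln\langle\exp(B\xi)\rangle$, where $\langle\cdot\rangle$ is an average over $T$ with weights independent of $\xi$. By Taylor's formula this change is
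$$\langle\xi\rangle+\frac B2\{\langle\xi^2\rangle-\langle\xi\rangle^2\}+O\big\{B^2\langle|\xi|^3\exp(B|\xi|)\rangle\langle\exp(B|\xi|)\rangle\big\}.$$
The first term has mean zero. The means of the second terms for the two processes differ by $o(\nu/n)$. Expanding the exponentials and using Hölder's inequality shows that the remainder has mean $O(\eta^3/K)=O(\eta\nu/n)$. Hence the expected soft maxima differ by $o(\nu)$.

The change is also bounded in absolute value by $\langle|\xi|\exp(B|\xi|)\rangle$, whose second moment is $O(\nu/n)$. By the Efron–Stein inequality the soft maximum has variance $O(\nu)$. Let $n\to\infty$, and then $B\to\infty$. □

**Lemma 4.** *Let $\chi_1,\dots,\chi_{N_0}$ have the $\chi^2_k$ law, with $k+\ln N_0=O(\nu)$. Then $\mathrm E\max_j\chi_j\le\Psi(k,2\ln N_0)$. If they are independent, then $\mathrm E\max_j\sqrt{\chi_j}\ge\sqrt{\Psi(k,2\ln N_0)}-o(\sqrt\nu)$.*

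*Proof.* Jensen's inequality gives $\mathrm E\max\chi_j\le\{\ln N_0-(k/2)\ln(1-2z)\}/z$ for $0<z<1/2$. The first claim is trivial if $N_0=1$, and otherwise follows on taking $1-2z=k/\Psi(k,2\ln N_0)$.

By Stirling's formula, for $y\ge k$,
$$\Pr(\chi_1\ge y)\ge(Cy)^{-1}\exp[-\{y-k-k\ln(y/k)\}/2].$$
If $N_0\ge\nu^2$, the maximum therefore exceeds $\Psi(k,2\ln N_0-4\ln\nu)$ w.p.a.1. Otherwise, use $\chi_1=k+O_p(\sqrt k)$. The second claim follows from the continuity and homogeneity of $\Psi$. □

Let $\mathbb G$ be the isonormal process on square-integrable functions of $(\mathbf X,\mathbf Z)$, that is, the centred Gaussian process whose covariance is the $L^2$ inner product. Put $A=\sqrt{nJ}$, so that $\Theta=q\Lambda/A^2$.

**Lemma 5.** *If $\Theta=O(1)$ and $K=O(q)$, then Lemma 3 applies on $T(M)$ with*
$$W^*(\theta)=\sqrt n\,\mathbb G\{w(U_\gamma)+\mathbf Z^\top b\}+A\zeta^\top(\gamma-\gamma_0),$$
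*where $\zeta\sim\mathcal N(0,\mathbf I_q)$ is independent of $\mathbb G$. In particular, uniformly on $T(M)$,*
$$n\|\Delta_\theta\|_2^2=n\|w\|_2^2+n\|\mathbf Z^\top b\|_2^2+A^2|\gamma-\gamma_0|^2+o(q).$$

*Proof.* Here $\nu\asymp q$. On $T(M)$ we have $|\gamma-\gamma_0|\le r:=Mt/a$, where $r^2=O(\Theta/K^2)\to0$ and $na^2r^2=O(q)$. By (A4), we may replace $v_\gamma$ by $g(\mathbf X^\top\gamma)-g(\mathbf X^\top\gamma_0)$ when computing covariances.

Let $ac_j$ be the Hermite coefficients of $g$. The $c_j$ are fixed, and $a^2\sum jc_j^2=J$. By dominated convergence,
$$\|g(\mathbf X^\top\gamma)-g(\mathbf X^\top\tilde\gamma)\|_2^2=\{1+o(1)\}J|\gamma-\tilde\gamma|^2 .$$
Polarization gives $n\mathrm Ev_\gamma v_{\tilde\gamma}=A^2(\gamma-\gamma_0)^\top(\tilde\gamma-\gamma_0)+o(q)$.

The conditional expectation of $g(\mathbf X^\top\tilde\gamma)-g(\mathbf X^\top\gamma_0)$ given $U_\gamma$ has squared norm
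$$a^2\sum_jc_j^2\{(\gamma^\top\tilde\gamma)^j-(\gamma^\top\gamma_0)^j\}^2\le Ca^2\sum_jc_j^2\min(1,jr^2)^2=o(a^2r^2),$$
again by dominated convergence. Hence $n\mathrm E\,w(U_\gamma)v_{\tilde\gamma}=o(q)$. This matches the covariances, and the increment bound follows from (A.4). □

**Proof of Theorem 1.** Fix a large $M\ge M_0$. By Lemma 2,
$$\mathrm{df}_n=2S_1\{T(M)\}+o_p(\nu)=O_p(\nu).$$
In both cases $d_n\asymp\nu$. We shall show that, for each fixed $\lambda>0$,
$$S_\lambda\{T(M)\}\le\frac{d_n}{2\lambda}+o_p(\nu),\qquad S_1\{T(M)\}\ge\frac{d_n}2-o_p(\nu). \tag{A.10}$$
This gives the claim for $\mathrm{df}_n$. Evaluating the two bounds at $\hat\theta$ and subtracting gives
$$(1-\lambda)\,n\|\Delta_{\hat\theta}\|_2^2\le(1-\lambda)\,d_n/\lambda+o_p(\nu).$$
Letting $\lambda$ approach $1$ from both sides yields $n\|\Delta_{\hat\theta}\|_2^2=d_n+o_p(\nu)$. The claim for $\mathrm{Opt}_n$ then follows from the last formula of Lemma 2.

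*Upper bound in (ii).* Use Lemma 3 with $W^*=\sqrt n\,\mathbb G(\Delta_\theta)$. Move $\gamma$ to one of the $N_\varepsilon$ centres in (A.8), at the cost (A.9). For a fixed centre, the functions $\Delta_\theta$ lie in a linear space of dimension at most $K+p+1$. Their supremum is therefore bounded by a $\chi^2_{K+p+1}$ variable divided by $2\lambda$.

Since $H\to\infty$, we have $q/\nu\to0$, so (A.8) gives $2\ln N_\varepsilon\le qH+o(\nu)$. Apply Lemma 4 and let $\varepsilon\to0$.

*Lower bound in (ii).* Fix a small $\varepsilon>0$. Let $\mathcal V$ consist of the splines that vanish outside $[\varepsilon,1-\varepsilon]$ and integrate to zero over each of $\lceil\varepsilon K\rceil$ equal subintervals of $[0,1]$. Then $\dim\mathcal V\ge(1-3\varepsilon)K-C$. For $w\in\mathcal V$, the primitive $P(u)=\int_0^uw$ vanishes outside $[\varepsilon,1-\varepsilon]$ and satisfies $\|P\|_2\le\|w\|_2/(\varepsilon K)$.

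Let $w,\tilde w\in\mathcal V$ have unit norm, and let $\gamma,\tilde\gamma$ form an angle $\alpha\in(0,\pi/2)$. Put $F(z)=\mathrm E\,\tilde w\{\Phi(z\cos\alpha+N\sin\alpha)\}$. Gaussian integration by parts gives $\mathrm EF'(N)^2\le1/\sin^2\alpha$. Therefore
$$|\mathrm E\,w(U_\gamma)\tilde w(U_{\tilde\gamma})|=\Big|\int P\{\Phi(z)\}F'(z)\,dz\Big|\le\frac{C_\varepsilon}{K\sin\alpha}. \tag{A.11}$$

Consider the cap
$$|\gamma-\gamma_0|\le r_0:=\tfrac14\min\{1,\sqrt{q/(na^2)}\}, \tag{A.12}$$
for which $Kr_0\asymp\exp(H/2)$. Let $\Gamma$ be a maximal $C'_\varepsilon/K$-separated subset of it. Choose $C'_\varepsilon$ so that (A.11) is at most $\varepsilon$ for distinct points of $\Gamma$. Volume bounds give
$$2\ln|\Gamma|=(q-1)\{H+O_\varepsilon(1)\}=qH+o(\nu).$$

Apply Lemma 3 to $T=\{(\gamma,w,0):\gamma\in\Gamma,\ w\in\mathcal V,\ n\|w\|_2^2=d_n\}\subset T(M)$. On the cap, $n\|v_\gamma\|_2^2=o(\nu)$. Since $\ln|\Gamma|=O(\nu)$, deleting $v_\gamma$ changes the expected supremum by $o(\nu)$.

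For unit $w\in\mathcal V$, the increments of $\mathbb G\{w(U_\gamma)\}$ dominate those of $\sqrt{1-\varepsilon}\int\zeta_\gamma w$, where the $\zeta_\gamma$ are independent standard Gaussian vectors in $\mathcal V$. By the Sudakov–Fernique inequality and Lemma 4,
$$S_1(T)\ge\big\{(1-\varepsilon)\,d_n\,\Psi(\dim\mathcal V,2\ln|\Gamma|)\big\}^{1/2}-d_n/2-o_p(\nu).$$
Letting $\varepsilon\to0$ proves (A.10) in case (ii).

*Case (i).* By passing to subsequences, we may assume that $q=o(K)$ or that $K=O(q)$.

If $q=o(K)$, then (A.8) gives $\ln N_\varepsilon=o(K)$, and the preceding upper bound applies. For the lower bound take $\gamma=\gamma_0$, $b=0$ and all $w$ with $n\|w\|_2^2=K$.

If $K=O(q)$, use Lemma 5. By (A.5), $n\|w(U_\gamma)-w(U_{\gamma_0})\|_2^2=O(q\Theta)=o(q)$ on $T(M)$. We may therefore replace $w(U_\gamma)$ by $w(U_{\gamma_0})$ in $W^*$. The Gaussian supremum is then at most $\chi^2_{K+p+q}/(2\lambda)+o(q)$. Conversely, maximize over $n\|w\|_2^2=K$ and $A^2|\gamma-\gamma_0|^2=q$, with $b=0$. Since $|\gamma-\gamma_0|\to0$, the expected value for $\lambda=1$ is $(K+q)/2-o(q)$. □

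**Proof of Theorem 2.** Here $q\asymp na^2/K^2$, so (A4) and the growth condition of Theorem 1 hold, and $\nu\asymp q$. We use Lemmas 2, 3 and 5 with a large $M$. The variable $b$ separates and contributes $O(1)$. With $\omega=\sqrt n\,w$, we obtain
$$\frac{\mathrm{df}_n}2=\mathrm E\sup\Big[\mathbb G\{\omega(U_\gamma)\}-\frac{\|\omega\|_2^2}2+A\zeta^\top(\gamma-\gamma_0)-\frac{A^2|\gamma-\gamma_0|^2}2\Big]+o_p(q). \tag{A.13}$$
The supremum is over $\|\omega\|_2$ and $A|\gamma-\gamma_0|$ bounded by large multiples of $\sqrt q$. Taking $\omega=0$ shows that the expectation is at least $q/2-o(q)$.

*Suppose that $\Theta_0\le1$.* Fix $\omega$, and restrict to $A|\gamma-\gamma_0|\le y$. By (A.5), the Gaussian part of (A.13) has squared increments at most $(A^2+\Lambda\|\omega\|_2^2)|\gamma-\tilde\gamma|^2$. Comparison with a linear Gaussian process bounds its expected supremum by
$$(A^2+\Lambda\|\omega\|_2^2)^{1/2}\,\frac{y\sqrt q}A=y\,(q+\Theta\|\omega\|_2^2)^{1/2}.$$
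After subtracting $(y^2+\|\omega\|_2^2)/2$, this is at most
$$q/2+(\Theta-1)\|\omega\|_2^2/2\le q/2+o(q).$$

Discretize $\omega$ and $y$ with mesh $\varepsilon\sqrt q$, at a cost bounded as in (A.9). There are $\exp\{O_\varepsilon(K)\}=\exp\{o(q)\}$ pairs, and all variances are $O(q)$. By Gaussian concentration, maximizing over the pairs adds $o(q)$. Letting $\varepsilon\to0$ gives $\mathrm{df}_n/q\to1$.

*Suppose that $\Theta_0>1$.* On the sphere, the last two terms in the bracket of (A.13) equal $(A\zeta+A^2\gamma_0)^\top(\gamma-\gamma_0)$. Let $\gamma_1$ maximize this expression. Since $A^2/q\to\infty$, the following hold w.p.a.1:

- $A|\gamma_1-\gamma_0|\le2\sqrt q$;
- the maximum is $\{1+o(1)\}q/2$;
- moving through an angle $\alpha$ from $\gamma_1$ lowers the expression by at most $\{1+o(1)\}A^2\alpha^2/2$.

On the exceptional event, we bound the supremum in (A.13) below by zero.

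Let $w_*$ attain $\Lambda$, and put $F=w_*\circ\Phi$. By (A.1), $\mathrm EF''(N)^2\le C\Lambda^2$. Condition on $\zeta$. The formula
$$\zeta_1^\top z=\Lambda^{-1/2}\,\mathbb G\{F'(\mathbf X^\top\gamma_1)\mathbf X^\top z\},\qquad z\perp\gamma_1,$$
defines a standard Gaussian vector $\zeta_1$ in $\gamma_1^\perp$. For $\gamma=\gamma_1\cos\alpha+z\sin\alpha$ with $|z|=1$, Gaussian integration by parts gives
$$\mathrm E[\mathbb G\{F(\mathbf X^\top\gamma)\}\mid\zeta_1]=\Lambda^{-1/2}\sin\alpha\;\mathrm E\{F'(\mathbf X^\top\gamma)F'(\mathbf X^\top\gamma_1)\}\;\zeta_1^\top z .$$
By (A.5) applied to $F'$, the expectation on the right is at least $\Lambda-C\Lambda^2\alpha^2$.

Choose $z=\zeta_1/|\zeta_1|$, $\alpha=\varepsilon/\sqrt\Lambda$ and $\omega=\varepsilon\sqrt q\,w_*$. The expectation in (A.13) is then at least
$$\frac q2+\varepsilon^2q\Big(1-C\varepsilon^2-\frac12-\frac1{2\Theta_0}\Big)-o(q).$$
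The bracket is positive for small $\varepsilon$. □

**Proof of Theorem 3.** We return to the original scale of $Y$. Write $R=R_n$ and
$$\bar D(R)=D(0)-D(R)=\sup\{\mathrm E\ell(e,V):I(e;V)\le R\}.$$
This function is concave and nondecreasing, and it vanishes at zero. It is not identically zero, as the choice $V=c\mathbf 1(e>c)$ shows. Hence $\bar D(R_n)/R_n$ is bounded away from zero. In this proof, constants may also depend on $\sup_nR_n$.

If $e$ has an exponential moment, there is $z>0$ with $\mathrm E\exp\{z\ell(e,u)\}\le1$ for all $u$. For large $|u|$ this follows from $\ell(e,u)\le2|e|-c|u|$, and it persists when $z$ is decreased. For bounded $u$ it follows from (A.3) and a second-order expansion. The variational formula for relative entropy then gives $z\mathrm E\ell(e,V)\le I(e;V)$. Thus $\sup_{R>0}\bar D(R)/R<\infty$ in this case.

Since $H\le3\ln K$ and $KR\to\infty$, we have $\Theta\ge cK^2q/n\ge K/\ln K$ for large $n$. Hence $H\asymp\ln K$, $nR\asymp q\ln K$ and $q=o(nR)$.

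*Step 1: a random code.* Pass to a subsequence along which $R_n$ converges, and fix a small $\varepsilon>0$. There is a variable $V$, with finitely many values $z_j$ of probabilities $Q_j>0$, such that $I=I(e;V)>0$ and $\mu=\mathrm E\ell(e,V)$ satisfy
$$\min(1,R_n/I)\,\mu\ge(1-\varepsilon)\bar D(R_n)\qquad\text{for large }n.$$
If $\lim R_n>0$, quantize a nearly optimal variable at that rate. Otherwise, quantize one that nearly attains $\sup\bar D(R)/R$. Quantization does not increase information. Constants in Steps 1 and 2 may depend on $V$.

Put $\pi_n=\min(1,R_n/I)/(1+2\varepsilon)\asymp R$ and $k_n=\ln(K\pi_n)\to\infty$. Split $[0,1]$ into $N_n=\lfloor K\pi_n/k_n\rfloor\to\infty$ equal intervals. In each, place disjoint subintervals of lengths $\pi_nQ_j/N_n$. Let $E_j$ be the union of those with label $j$, and put $\tilde w=\sum_jz_j\mathbf 1_{E_j}$.

Let $\Gamma$ be a maximal $k_n^2/K$-separated subset of the cap (A.12). Then
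$$\ln|\Gamma|=(q-1)\{H/2+O(\ln k_n)\}=\{1+o(1)\}nR .$$

Take distinct $\gamma,\tilde\gamma\in\Gamma$, at angle $\alpha$. Given $\mathbf X^\top\gamma=z$, the density of $U_{\tilde\gamma}$ is unimodal with maximum $\exp(z^2/2)/\sin\alpha$. The primitive of $\mathbf 1_{E_j}-\pi_nQ_j$ is $O(k_n/K)$ and vanishes at $0$ and $1$. Integration by parts therefore gives
$$|\Pr(U_{\tilde\gamma}\in E_j\mid\mathbf X^\top\gamma=z)-\pi_nQ_j|\le\min\{1,C\exp(z^2/2)/k_n\}.$$
At most a fraction $2\delta+2/N_n$ of each $E_l$ lies within $\delta$ of the endpoints of $[0,1]$. Hence, uniformly over distinct pairs,
$$\Pr(U_\gamma\in E_l,\ U_{\tilde\gamma}\in E_j)=\pi_n^2Q_lQ_j+o(\pi_n). \tag{A.14}$$

Let $\varphi(e,u)=\Pr(V=z_j\mid e)/Q_j$ for $u\in E_j$, and let $\varphi=1$ elsewhere. This function is bounded, and $\int_0^1\varphi(e,u)\,du=1$. Define
$$\Pi_\gamma=\prod_i\varphi(e_i,U_{\gamma,i}),\qquad \mathcal A_\gamma=\big\{\ell_n(\tilde w(U_\gamma))\ge(1-\varepsilon)n\pi_n\mu,\ \ \ln\Pi_\gamma\le(1+\varepsilon)n\pi_nI\big\}.$$
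Under the law with density $\Pi_\gamma$, the two sums in $\mathcal A_\gamma$ have means $n\pi_n\mu$ and $n\pi_nI$, and variances $O(n\pi_n)$. Hence $\mathrm E\,\Pi_\gamma\mathbf 1_{\mathcal A_\gamma}\to1$.

For $\gamma\ne\tilde\gamma$, (A.14) gives
$$\mathrm E\,\varphi(e,U_\gamma)\varphi(e,U_{\tilde\gamma})=1+\mathrm E\{\varphi(e,U_\gamma)-1\}\{\varphi(e,U_{\tilde\gamma})-1\}=1+o(\pi_n),$$
because the product probabilities in (A.14) contribute zero. So $\sum_\gamma\Pi_\gamma\mathbf 1_{\mathcal A_\gamma}$ has mean $\{1-o(1)\}|\Gamma|$, and its second moment is at most
$$|\Gamma|\exp\{(1+\varepsilon)n\pi_nI\}+|\Gamma|^2\exp\{o(n\pi_n)\}=|\Gamma|^2\exp\{o(n\pi_n)\}.$$
By the Cauchy–Schwarz inequality, $\Xi=\max_{\gamma\in\Gamma}\ell_n(\tilde w(U_\gamma))$ satisfies
$$\Pr\{\Xi\ge(1-\varepsilon)n\pi_n\mu\}\ge\exp\{-o(n\pi_n)\}. \tag{A.15}$$

The summands defining $\Xi$ are bounded, have variance $O(\pi_n)$, and have the same mean for all $\gamma$. By Bernstein's inequality, the maximum of the centred sums has expectation $O(n\pi_n)$. Talagrand's inequality, in the two-sided form of [16], then reads
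$$\Pr(|\Xi-\mathrm E\Xi|\ge y)\le2\exp\{-cy^2/(n\pi_n+y)\}.$$
Together with (A.15), this forces $\mathrm E\Xi\ge(1-2\varepsilon)n\pi_n\mu$ for large $n$. Applying it again gives $\Xi\ge(1-3\varepsilon)n\pi_n\mu$ w.p.a.1.

*Step 2: realizing the code by admissible fits.* Use B-splines that sum to one, and give each the value of $\tilde w$ at a point of its support as coefficient. The resulting spline $w$ is bounded by $\max|z_j|$. It equals $\tilde w$ outside a set of measure $O(N_n/K)=O(\pi_n/k_n)$.

For fixed $\gamma$ and $\delta>0$, the probability that at least $\delta n\pi_n$ of the $U_{\gamma,i}$ fall in this set is at most $\{C/(\delta k_n)\}^{\delta n\pi_n}$. A union bound over $\Gamma$ shows that replacing $\tilde w$ by $w$ changes $\Xi$ by $o_p(nR)$.

On the cap, $\|v_\gamma\|_k\le C\sqrt{kq/n}$ for $k\ge2$, and $\|w\|_2=O(\sqrt R)$. By (A.3), adding $v_\gamma$ to $w(U_\gamma)$ changes the mean of $\ell_n$ by $O(\sqrt{qnR})$. By the sub-Gaussian maximal inequality, it changes the centred part by $O_p(\sqrt{qnR})$ uniformly over $\Gamma$. Both changes are $o_p(nR)$.

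The fits $(\gamma,h_0+w,\beta_0)$ satisfy the constraints for large $K$. Since $\varepsilon$ is arbitrary,
$$\sum_i\rho_\tau(e_i)-\widetilde L_n\ge\{1-o_p(1)\}\,n\bar D(R). \tag{A.16}$$

*Step 3: reduction to a finite list.* Let $B=\ln K$. Every admissible fit has $\|w\|_\infty+\|\Delta_\theta\|_\infty\le CB$. Round $(w,b)$ to a $K^{-2}$-net in the norm $\|w\|_\infty+|b|$. This changes $\ell_n$ by $O(n/K^2)=o(nR)$, and the net has logarithmic size $O(K\ln K)=o(nR)$.

Next take a maximal $B^{-4}/K$-separated set of directions, and assign every direction to a nearest member. This produces $\exp\{O(nR)\}$ cells, in each of which only $\gamma$ varies. For a cell with centre $\tilde\theta$, put $r=\max(\|\Delta_{\tilde\theta}\|_2,\sqrt R)$. By (A.6) and $K^{-1}=o(\sqrt R)$, we have $|\tilde\theta|\le Cr$.

Since $\|w\|_k^k\le(CB)^{k-2}Cr^2$, (A.1) and (A.4) allow us to apply (A.2) in the variable $\gamma$, with $v_1=CKr$, $v_2=CKB$ and $y=CnR$. By (A.3), the mean of $\ell_n$ varies by at most $CB^{-4}nr^2$ over the cell. At the centre, use Bernstein's inequality and (A.3). We obtain, w.p.a.1 and simultaneously for all cells and all $\theta$ in them,
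$$\ell_n(\Delta_\theta)\le\ell_n(\Delta_{\tilde\theta})+CB^{-3}nr^2,\qquad \ell_n(\Delta_{\tilde\theta})\le-\frac{cn\|\Delta_{\tilde\theta}\|_2^2}B+Cn(r\sqrt R+BR).$$
So $\ell_n<0$ on every cell with $r>C_1B\sqrt R$, if $C_1$ is large. On the other cells, $\ell_n$ exceeds its value at the centre by at most $o(nR)$.

The centres of these remaining cells satisfy $a|\tilde\gamma-\gamma_0|\le CB\sqrt R$. A volume bound shows that they use at most $\{CB^5\sqrt H\exp(H/2)\}^q$ directions. Let $\mathcal C$ be the list of their functions $\Delta_{\tilde\theta}$, together with $0$. It is nonrandom, and $\ln|\mathcal C|\le\{1+o(1)\}nR$. With $\Xi^*=\max_{\Delta\in\mathcal C}\ell_n(\Delta)\ge0$,
$$\sum_i\rho_\tau(e_i)-\widetilde L_n\le\Xi^*+o_p(nR). \tag{A.17}$$

*Step 4: Shannon's converse.* Condition on the covariates, and let $(V_1,\dots,V_n)$ be the values of the maximizing member of $\mathcal C$. Independence of the errors gives $\sum_iI(e_i;V_i)\le\ln|\mathcal C|$. By concavity of $\bar D$,
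$$\mathrm E\Xi^*\le n\bar D(n^{-1}\ln|\mathcal C|)\le\{1+o(1)\}\,n\bar D(R).$$
By (A.16) and (A.17), the nonnegative variable $\Xi^*/\{n\bar D(R)\}$ is at least $1-o_p(1)$. Its mean is at most $1+o(1)$, so it converges to $1$ in probability. The theorem follows from (A.16) and (A.17). □

**Proof of Theorem 4.** Both models satisfy the conditions of Theorem 1. The small model has $\mathrm{df}_n=O_p(K)=o_p(q)$.

For the full model, if $\alpha_*>0$, then $\Theta\to\infty$ and $H\sim\alpha_*\ln n$, so Theorem 1(ii) applies. If $\alpha_*=0$, then $H=O(1)$ and $\mathrm{df}_n=O_p(q)$. In both cases $\mathrm{df}_n=\{\alpha_*+o_p(1)\}q\ln n$.

Since $n^{-1}\sum_i\rho_\tau(e_i)\to\mathrm E\rho_\tau(e)$ in probability and $q\ln n=o(n)$,
$$\ln\widehat L_n(q)-\ln\widehat L_n(q_0)=-\frac{q\ln n}{2n}\Big\{\frac{\alpha_*\kappa}{\mathrm E\rho_\tau(e)}+o_p(1)\Big\}.$$
Adding the difference of the penalties completes the proof. □
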